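\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\I}{\mathbf 1}
\newcommand{\A}{\mathsf A}
\newcommand{\B}{\mathsf B}
\newcommand{\E}{\mathcal E}
\newcommand{\dd}{\mathrm d}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\sand}{\widetilde}

\begin{document}

\title[H\"older continuity of R\'enyi conditional entropies above order one]{Above Order One, Quantum Conditioning Breaks Lipschitz Continuity: Sharp H\"older Laws for Non-Optimized R\'enyi Entropies}
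\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the trace-distance continuity of the non-optimized R\'enyi conditional entropies of order $\alpha>1$, uniformly in the conditioning system and with no assumption on the marginals. Under classical conditioning they are Lipschitz. Under quantum conditioning we show that the optimal H\"older exponent is the dual order $\gamma$, which is $1/\alpha$ for the sandwiched entropy ($1<\alpha<\infty$) and $2-\alpha$ for the Petz entropy ($1<\alpha<2$). We also find the optimal constant. As the distance $\delta$ tends to zero, the modulus of continuity is
\[
(1+o(1))\,\frac{c_\gamma}{1-\gamma}\,(d_{\A}^2-1)^{1-\gamma}\delta^\gamma,
\qquad
c_\gamma=\max_{t>0}\bigl[t^\gamma-t(1+t)^{\gamma-1}\bigr].
\]
The same law holds for the $(\alpha,z)$-entropies with $1\le z\le\alpha$ and $z>\alpha-1$. For the sandwiched entropy, we determine the modulus at every distance to within $2.14$ nats. As applications, the largest change in the success probability of the pretty good measurement is $(\varphi^{-5/2}+o(1))\sqrt\delta$, where $\varphi$ is the golden ratio, and the singly optimized sandwiched R\'enyi mutual information has optimal exponent $1/(2\alpha-1)$.

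The main tool is a sharp trace inequality for differences of negative powers. Its proof uses the Araki--Lieb--Thirring inequality when $\gamma\le\frac12$ and Hein\"avaara's tracial joint spectral measure when $\gamma>\frac12$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

A continuity bound limits how far an entropy can move when the state is known only approximately. For the von Neumann entropy, Fannes gave the first such bound and Audenaert the optimal one \cite{Fan73,Aud07}. Bounds on the conditional entropy that do not depend on the conditioning system are due to Alicki and Fannes and to Winter \cite{AF04,Win16}. The optimal bound was found by Alhejji and Smith for distributions \cite{AS20}, and by Berta, Costa Rico, Kossmann, Lami and Zeiss for quantum states \cite{BCK26}.

R\'enyi conditional entropies come in two forms. In the \emph{optimized} form $H^\uparrow_\alpha$, the reference state on the conditioning system is chosen freely. In the \emph{non-optimized} form $H^\downarrow_\alpha$, it is the marginal of the state itself. The non-optimized entropies of order $\alpha>1$ are used throughout quantum cryptography. They underlie the entropy accumulation theorem \cite{DFR20} and give the security exponent of privacy amplification \cite{Hay15,LYH23}. At order two, the sandwiched version is the negative logarithm of the success probability of the pretty good measurement \cite{HW94}.

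Most continuity results concern the optimized form. Building on the classical theorem of Jabbour and Datta \cite{JD22}, Cheng and Liu \cite{CL26} showed that for $\alpha\in[\frac12,1)$ the optimized Petz and sandwiched entropies share the exact modulus
\begin{equation}\label{eq:Gamma}
\Gamma_{\alpha,D}(\delta)=\frac1{1-\alpha}\log\bigl[(1-\delta)^\alpha+(D-1)^{1-\alpha}\delta^\alpha\bigr],
\qquad 0\le\delta\le1-\frac1D,
\end{equation}
with $D=d_{\A}^2$ when the conditioning system is unrestricted. This is the classical modulus for an alphabet of size $D$. For $\alpha>1$, the optimized sandwiched entropy is Lipschitz, as it is classically \cite{BG23,BCGM23}. See \cite{MD22} for an earlier bound and \cite{TT26} for bounds in fidelity. In these results, quantum side information affects only the constants.

Sharp bounds for the non-optimized entropies are posed as an open problem in \cite{CL26}. The closest earlier result is that of Vershynina \cite{Ver25}, who treats the sandwiched entropy for two states with the same conditioning marginal. Without that assumption, and for $\alpha\le2$, one can combine \eqref{eq:Gamma} with the duality of \cite{TBH14}, in the manner of \cite{MD22}. This gives a bound of order $\delta^{1/(2\alpha)}$. For some other quantum divergences, the non-optimized conditional entropies are not even continuous \cite{CC26}.

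We show that above order one, quantum side information changes the exponent. Let $\gamma\in(0,1)$ be the order dual to $\alpha$ \cite{TCR09,TBH14}, so that $\gamma=1/\alpha$ in the sandwiched case and $\gamma=2-\alpha$ in the Petz case. Let $\Omega(\delta)$ be the largest difference of $H^\downarrow_\alpha(\A|\B)$ between two states at trace distance at most $\delta$, over all systems $\B$. Our main result is
\begin{equation}\label{eq:intro-main}
\lim_{\delta\downarrow0}\frac{\Omega(\delta)}{\Gamma_{\gamma,D}(\delta)}
=c_\gamma:=\max_{t>0}\bigl[t^\gamma-t(1+t)^{\gamma-1}\bigr].
\end{equation}
Thus the modulus \eqref{eq:Gamma} reappears above order one, evaluated at the dual order and multiplied by a constant that depends only on $\gamma$. A conditioning qubit already produces the exponent $\gamma$. Table~\ref{tab:exponents} lists the exponents obtained in this paper.

\begin{table}[ht]
\centering
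\begin{tabular}{llcc}
\toprule
Quantity & Orders & Classical $\B$ & Quantum $\B$\\
\midrule
Sandwiched $\sand H^\downarrow_\alpha(\A|\B)$ & $1<\alpha<\infty$ & $1$ & $1/\alpha$\\
Petz $H^\downarrow_\alpha(\A|\B)$ & $1<\alpha<2$ & $1$ & $2-\alpha$\\
Sandwiched $\sand I_\alpha(\B;\A)$ & $1<\alpha<\infty$ & $1/\alpha$ & $1/(2\alpha-1)$\\
\bottomrule
\end{tabular}
\medskip
\caption{Optimal H\"older exponents in trace distance, for fixed $d_{\A}\ge2$ and arbitrary $\B$. In each row the reference state on $\B$ is the marginal.}
\label{tab:exponents}
\end{table}

The effect is visible for a classical bit at order two. The pretty good measurement distinguishes the equiprobable states $\sqrt{1-\eta}\,|0\rangle\pm\sqrt\eta\,|1\rangle$ with probability $\frac12+\sqrt\eta+O(\eta)$. Now mix both states with $|1\rangle\!\langle1|$, with weight $\delta$. The measurement is built from the average state, so it changes too. For $\eta=t\delta$, the success probability falls by
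\begin{equation}\label{eq:intro-example}
\Bigl(\sqrt t-\frac{t}{\sqrt{1+t}}\Bigr)\sqrt\delta+O(\delta).
\end{equation}
The best $t$ gives the coefficient $c_{1/2}=\varphi^{-5/2}\approx0.3003$, where $\varphi$ is the golden ratio. We prove that no pair of ensembles does better at leading order, whatever the number of states and the dimension.

The upper bound follows this example. The entropy depends on the state both directly and through its marginal, and only the second dependence contributes at order $\delta^\gamma$. We treat the change of marginal as a local filter on $\B$. Schmidt-rank domination then eliminates the bipartite state and leaves a problem about two positive operators. Its solution is the trace inequality
\begin{equation}\label{eq:intro-trace}
\norm{\omega^{1/2}\bigl(\omega^{\gamma-1}-(\omega+\nu)^{\gamma-1}\bigr)\omega^{1/2}}_{1/\gamma}
\le c_\gamma\,(\Tr\nu)^\gamma
\qquad(\omega>0,\ \nu\ge0).
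\end{equation}
The constant is the one for scalars, although $\omega$ and $\nu$ need not commute. A shifted form of \eqref{eq:intro-trace} improves the dimension factor from $D$ to $D-1$.

We do not determine $\Omega(\delta)$ exactly at a fixed $\delta>0$. We find its leading term and give explicit upper bounds for all $\delta$. In the sandwiched case, the upper bound is within an absolute additive constant of the true modulus. For the mutual information, we find the exponent but not the constant.

Section~\ref{sec:main} contains the statements and the basic tools. Section~\ref{sec:model} constructs the asymptotically extremal pairs. Section~\ref{sec:proof} proves the main theorem, and Section~\ref{sec:sandwiched} proves the further sandwiched results. Section~\ref{sec:classical} deals with classical conditioning, and Section~\ref{sec:discussion} with consequences and open questions. The matrix estimates are proved in Appendix~\ref{sec:technical}.

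\section{Main results and basic tools}\label{sec:main}

Systems are finite dimensional, $d_{\A}\ge2$, and logarithms are to base $e$. We write $\norm\cdot_s$ for the Schatten norm, $T(\rho,\sigma)=\frac12\norm{\rho-\sigma}_1$ for the trace distance, and $\pi_{\A}=\I_{\A}/d_{\A}$. Negative powers are taken on the support.

Unless stated otherwise, the parameters satisfy
\begin{equation}\label{eq:range}
\alpha>1,\qquad 1\le z\le\alpha,\qquad z>\alpha-1,
\end{equation}
and we put
\begin{equation}\label{eq:parameters}
p:=\frac{\alpha-1}{z}\in(0,1),\qquad
\gamma:=1-p,\qquad
q:=\frac1\gamma,\qquad
r:=\frac\alpha z\in[1,2).
\end{equation}
Note that $r-p=1/z$. For $X,\omega\ge0$ with $X$ supported within the support of $\omega$, let
\begin{equation}\label{eq:F}
F(X\|\omega):=\norm{X^{r/2}\omega^{-p}X^{r/2}}_z=\norm{\omega^{-p/2}X^r\omega^{-p/2}}_z .
\end{equation}
For a state $\rho$, the quantity $\frac1p\log F(\rho\|\omega)$ is the $(\alpha,z)$-R\'enyi divergence $D_{\alpha,z}(\rho\|\omega)$ of \cite{AD15}. The choice $z=1$ is the Petz divergence \cite{Pet86}, for which \eqref{eq:range} means $1<\alpha<2$. The choice $z=\alpha$ is the sandwiched divergence \cite{MDS13,WWY14}, which is allowed for every $\alpha>1$ and is marked by a tilde.

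Set $\E X:=\pi_{\A}\otimes\Tr_{\A}X$ and $F(X):=F(X\|\E X)$. The non-optimized conditional entropy is
\begin{equation}\label{eq:H}
H^\downarrow_{\alpha,z}(\A|\B)_\rho:=-D_{\alpha,z}(\rho_{\A\B}\|\I_{\A}\otimes\rho_{\B})
=\log d_{\A}-\frac1p\log F(\rho).
\end{equation}

We treat two settings at once. In the first, the states are arbitrary. In the second, $\A$ is classical, meaning that all operators on $\A\B$ are block diagonal in a fixed basis of $\A$. The effective dimension is
\[
D:=d_{\A}^2\quad\text{for quantum }\A,
\qquad\qquad
D:=d_{\A}\quad\text{for classical }\A.
\]
In either setting, the modulus of continuity is
\begin{equation}\label{eq:Omega}
\Omega_{\alpha,z}(\delta):=\sup_{\B}\ \sup_{T(\rho,\sigma)\le\delta}
\abs{H^\downarrow_{\alpha,z}(\A|\B)_\rho-H^\downarrow_{\alpha,z}(\A|\B)_\sigma}.
\end{equation}

\begin{theorem}[Sharp H\"older law]\label{thm:main}
Let $(\alpha,z)$ satisfy \eqref{eq:range}, and let $c_\gamma$ be as in \eqref{eq:intro-main}. Then
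\begin{equation}\label{eq:main}
\boxed{\;\;\lim_{\delta\downarrow0}\frac{\Omega_{\alpha,z}(\delta)}{\delta^\gamma}
=\frac{c_\gamma}{1-\gamma}\,(D-1)^{1-\gamma}.\;\;}
\end{equation}
The limit is unchanged if $\B$ is fixed, with $d_{\B}\ge D$. Moreover, for every $\delta\in[0,1]$,
\begin{equation}\label{eq:explicit}
\Omega_{\alpha,z}(\delta)\le\frac1{1-\gamma}\log\bigl[1+c_\gamma D^{1-\gamma}\delta^\gamma+R(\delta)\bigr],
\end{equation}
where the remainder $R(\delta)=o(\delta^\gamma)$ is
\begin{equation}\label{eq:R}
R(\delta):=\frac{D^{\alpha-1}\delta}{z}+
\begin{cases}
0,&z=\alpha,\\[1mm]
\dfrac4\gamma\,D^p\,\delta^{\gamma+\min\{r-1,\;p/2\}},&z<\alpha.
\end{cases}
\end{equation}
\end{theorem}

For the sandwiched entropy there is also an estimate that is uniform in all parameters.

\begin{theorem}[Sandwiched bound at every distance]\label{thm:sandwiched}
Let $\alpha>1$ and $\delta\in[0,1]$. Put $x:=D^{\alpha-1}\delta$ and
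\begin{equation}\label{eq:U}
U_{\alpha,D}(\delta):=\frac\alpha{\alpha-1}\log\left[\Bigl(1+x-\frac{\delta^\alpha}{(1+\delta)^{\alpha-1}}\Bigr)^{1/\alpha}+c_{1/\alpha}\,x^{1/\alpha}\right].
\end{equation}
Then
\begin{equation}\label{eq:sandwiched}
\boxed{\;\;U_{\alpha,D}(\delta)-2.14\le\Omega_{\alpha,\alpha}(\delta)\le U_{\alpha,D}(\delta).\;\;}
\end{equation}
\end{theorem}

An ensemble is a state $\rho=\sum_a|a\rangle\!\langle a|\otimes\rho^a$ with classical $\A$. Its pretty good measurement succeeds with probability
\[
P_{\rm pg}(\rho):=\sum_a\Tr\bigl[\rho^a\rho_{\B}^{-1/2}\rho^a\rho_{\B}^{-1/2}\bigr].
\]

\begin{corollary}[Pretty good measurement]\label{cor:pgm}
With $\varphi=\frac{1+\sqrt5}2$,
\[
\sup_{T(\rho,\sigma)\le\delta}\abs{P_{\rm pg}(\rho)-P_{\rm pg}(\sigma)}
=\bigl(\varphi^{-5/2}+o(1)\bigr)\sqrt\delta
\qquad(\delta\downarrow0).
\]
The supremum may be taken over ensembles of all sizes and dimensions, or only over ensembles of two qubit states.
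\end{corollary}

Finally, consider the singly optimized sandwiched R\'enyi mutual information \cite{GW15,HT16},
\[
\sand I_\alpha(\B;\A)_\rho:=\inf_{\tau_{\A}}\sand D_\alpha(\rho_{\A\B}\|\tau_{\A}\otimes\rho_{\B}),
\]
where the infimum is over faithful states. In channel coding, $\A$ is the output and $\B$ is the input or reference system.

\begin{theorem}[Mutual information]\label{thm:mutual}
Let $\alpha>1$ and $T(\rho_{\A\B},\sigma_{\A\B})\le\delta$. Then
\begin{equation}\label{eq:mutual}
\abs{\sand I_\alpha(\B;\A)_\rho-\sand I_\alpha(\B;\A)_\sigma}
\le\frac{2\alpha-1}{\alpha-1}\log\Bigl[1+\bigl((1+c_{1/\alpha})^\alpha\,d_{\A}^{2(\alpha-1)}\,\delta\bigr)^{\frac1{2\alpha-1}}\Bigr].
\end{equation}
The exponent $1/(2\alpha-1)$ cannot be increased, even for two qubits.
\end{theorem}

\subsection{Basic tools}

We use standard facts on Schatten norms and operator monotone functions \cite{Bha97}. Since $p<1$, the functional $F(X\|\omega)$ is non-increasing in $\omega$. For $z=\alpha$ we have $r=1$, so it is also non-decreasing and subadditive in $X$.

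Zhang \cite{Zha20} proved that $(X,\omega)\mapsto\Tr(\omega^{-p/2}X^r\omega^{-p/2})^z$ is jointly convex whenever $0\le p<1$, $1\le r\le2$ and $z\ge1/(r-p)$. In our case this function is $F^z$, and it is homogeneous of degree one. Therefore
\begin{equation}\label{eq:subadditive}
F(X_1+X_2\|\omega_1+\omega_2)^z\le F(X_1\|\omega_1)^z+F(X_2\|\omega_2)^z .
\end{equation}
Singular $\omega_i$ are covered by taking the limit of $\omega_i+\varepsilon\I$.

As in \cite{BCK26,CL26}, the dimension enters through the domination inequality
\begin{equation}\label{eq:domination}
X\le D\,\E X\qquad(X\ge0).
\end{equation}
For quantum $\A$, this is the Schmidt-rank bound $X\le d_{\A}\I_{\A}\otimes X_{\B}$ of \cite{TH00}. For classical $\A$, it says that each block is at most the sum of all blocks.

\begin{lemma}[Range]\label{lem:range}
We have $F(X\|\omega)\ge(\Tr X)^r(\Tr\omega)^{-p}$. If $X\le M\omega$, then $F(X\|\omega)\le M^p(\Tr X)^{1/z}$. In particular, $1\le F(\rho)\le D^p$ for every state $\rho$.
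\end{lemma}

\begin{proof}
H\"older's inequality gives $\norm{X^{r/2}}_{2/r}\le\norm{\omega^{p/2}}_{2/p}\norm{\omega^{-p/2}X^{r/2}}_{2z}$, and squaring yields the first claim. If $X\le M\omega$, then $X^p\le M^p\omega^p$. Hence $X^{p/2}\omega^{-p}X^{p/2}\le M^p\I$, and so $X^{r/2}\omega^{-p}X^{r/2}\le M^pX^{1/z}$. The last claim follows from \eqref{eq:domination}.
\end{proof}

\begin{lemma}[Local filters]\label{lem:filter}
Let $\rho$ be a state, $\omega=\E\rho$, and $N=\I_{\A}\otimes N_{\B}\ge0$. Then
\[
\norm{\rho^{r/2}N\rho^{r/2}}_z\le D^p\norm{\omega^{1/2}N\omega^{1/2}}_q .
\]
\end{lemma}

\begin{proof}
Put $X=N^{1/2}\rho N^{1/2}$. Since $1/z=(r-1)+1/q$ and $\Tr\rho=1$, H\"older's inequality bounds the left side by $\norm{\rho^{1/2}N\rho^{1/2}}_q=\norm X_q$.

Whenever $0\le X\le Y$, we have $\Tr X^q\le\Tr[XY^{q-1}]$. For $q\le2$ this follows from operator monotonicity. For $q\ge2$, apply Jensen's inequality to $Y^{q-1}$ in each eigenvector of $X$. Take $Y=D\,\E X$, which acts trivially on $\A$. This gives
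\[
\Tr X^q\le D^{q-1}\Tr\bigl[X(\E X)^{q-1}\bigr]=D^{q-1}\Tr(\E X)^q .
\]
Finally, $\E X=N^{1/2}\omega N^{1/2}$ and $(q-1)/q=p$.
\end{proof}

\begin{lemma}[Singular marginals]\label{lem:continuity}
For a fixed faithful state $\tau_{\A}$, the map $\rho\mapsto F(\rho\|\tau_{\A}\otimes\rho_{\B})$ is continuous on the set of all states.
\end{lemma}

\begin{proof}
The definition of $c_\gamma$ gives $0\le t^{-p}-(t+\varepsilon)^{-p}\le c_\gamma\varepsilon^\gamma/t$ for $t>0$. By \eqref{eq:domination}, $\rho^{1/2}(\I_{\A}\otimes\rho_{\B}^{-1})\rho^{1/2}\le d_{\A}\I$. Hence the continuous functions $\rho\mapsto\rho^{1/2}(\tau^{-p}\otimes(\rho_{\B}+\varepsilon)^{-p})\rho^{1/2}$ converge uniformly to $\rho^{1/2}(\tau\otimes\rho_{\B})^{-p}\rho^{1/2}$ as $\varepsilon\downarrow0$.
\end{proof}

Mixing both states with the maximally mixed state does not increase their distance. By Lemma~\ref{lem:continuity}, it is therefore enough to prove upper bounds for faithful states.

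\section{Saturation of the H\"older law}\label{sec:model}

We begin with the lower bound, because the extremal pairs show which term the upper bound has to control.

\subsection{The complementary isotropic model}

Fix an integer $2\le k\le D$ and let $\B=\mathbb C^k$. Choose unitaries $U_0,\dots,U_{k-1}$ on $\A$ with $\Tr[U_i^\dagger U_j]=0$ for $i\ne j$. For $0<\eta\le1-1/k$, put
\[
\lambda:=\Bigl(1-\eta,\frac\eta{k-1},\dots,\frac\eta{k-1}\Bigr),
\qquad
V:=\sum_{j=0}^{k-1}\sqrt{\lambda_j}\,U_j\otimes|j\rangle,
\qquad
\rho_\eta:=V\pi_{\A}V^\dagger .
\]
If $\A$ is classical, take $U_j=\sum_ae^{2\pi\mathrm i\,aj/d_{\A}}|a\rangle\!\langle a|$, and let $\rho_\eta$ be $V\pi_{\A}V^\dagger$ dephased on $\A$. For quantum $\A$ and $k=D$, purifying $\rho_\eta$ and discarding $\B$ gives the isotropic state that saturates \eqref{eq:Gamma}.

In both settings the $\B$-marginal is $\diag\lambda$, and $\rho_\eta=P/d_{\A}$ for a projection $P$ of rank $d_{\A}$. For every vector $f$ we have $P(\I_{\A}\otimes\diag f)P=(\sum_j\lambda_jf_j)P$. Since $r-p=1/z$, it follows that
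\begin{equation}\label{eq:model-F}
F(\rho_\eta\|\pi_{\A}\otimes\diag w)=\sum_j\lambda_jw_j^{-p}
\end{equation}
for every positive vector $w$. The choice $w=\lambda$ gives
\begin{equation}\label{eq:model-H}
F(\rho_\eta)=(1-\eta)^\gamma+(k-1)^p\eta^\gamma,
\qquad
H^\downarrow_{\alpha,z}(\A|\B)_{\rho_\eta}=\log d_{\A}-\Gamma_{\gamma,k}(\eta).
\end{equation}

The term $\eta^\gamma$ comes from the $k-1$ small eigenvalues of the marginal. We reduce it by adding noise on exactly these levels. Let $t$ attain the maximum in \eqref{eq:intro-main}, and set
\begin{equation}\label{eq:model-pair}
\eta:=t\delta,\qquad
\xi:=\pi_{\A}\otimes\frac{\I_{\B}-|0\rangle\!\langle0|}{k-1},\qquad
\sigma_\delta:=(1-\delta)\rho_\eta+\delta\xi .
\end{equation}
Clearly $T(\rho_\eta,\sigma_\delta)\le\delta$.

\begin{proposition}[Lower bound]\label{prop:lower}
For the pair \eqref{eq:model-pair},
\[
\liminf_{\delta\downarrow0}\ \delta^{-\gamma}\Bigl[H^\downarrow_{\alpha,z}(\A|\B)_{\sigma_\delta}-H^\downarrow_{\alpha,z}(\A|\B)_{\rho_\eta}\Bigr]\ge\frac{c_\gamma}p\,(k-1)^p .
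\]
\end{proposition}

\begin{proof}
By \eqref{eq:model-H}, $F(\rho_\eta)=1+(k-1)^pt^\gamma\delta^\gamma+O(\delta)$. Fix $\varepsilon\in(0,1)$ and split
\[
\E\sigma_\delta=\omega_\varepsilon+\varepsilon\delta\xi,
\qquad
\omega_\varepsilon:=(1-\delta)\E\rho_\eta+(1-\varepsilon)\delta\xi .
\]
Subadditivity \eqref{eq:subadditive} gives $F(\sigma_\delta)^z\le F((1-\delta)\rho_\eta\|\omega_\varepsilon)^z+\varepsilon^{1-\alpha}\delta$. Evaluating the first term with \eqref{eq:model-F}, we obtain
\[
F(\sigma_\delta)\le1+(k-1)^p\,t\,(t+1-\varepsilon)^{-p}\,\delta^\gamma+O_\varepsilon(\delta).
\]
By \eqref{eq:H}, the lower limit is at least $\frac1p(k-1)^p[t^\gamma-t(t+1-\varepsilon)^{-p}]$. Now let $\varepsilon\downarrow0$.
\end{proof}

\subsection{From the model to an arbitrary pair}

In the model, the noise contributes to leading order only by enlarging the marginal. We now isolate this effect for general states. Let $T(\rho,\sigma)=\delta$, and let $\rho-\sigma=\Delta_+-\Delta_-$ be the Jordan decomposition, so that $\Tr\Delta_\pm=\delta$. As in \cite{AF04,Win16}, form the common upper bound
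\begin{equation}\label{eq:mu}
\mu:=\rho+\Delta_-=\sigma+\Delta_+ .
\end{equation}
Then
\begin{equation}\label{eq:split}
F(\rho)-F(\sigma)
=\underbrace{F(\rho\|\E\rho)-F(\rho\|\E\mu)}_{\text{marginal term}}
+\underbrace{F(\rho\|\E\mu)-F(\mu\|\E\mu)}_{\text{state term}}
+\underbrace{F(\mu)-F(\sigma)}_{\text{convexity term}} .
\end{equation}
We will show that the last two terms are at most $o(\delta^\gamma)$, and that the model maximizes the first at leading order.

\section{Proof of the sharp H\"older law}\label{sec:proof}

Two matrix estimates are needed. The first supplies the sharp constant, and its case $\kappa=0$ is \eqref{eq:intro-trace}.

\begin{theorem}[Trace inequality for negative powers]\label{thm:trace}
Let $0<p<1$, $\gamma=1-p$ and $q=1/\gamma$. There are $\kappa_0>0$ and a continuous function $C:[0,\kappa_0]\to(0,\infty)$ with $C(0)=c_\gamma^q$, both depending only on $\gamma$, with the following property. For all matrices $0<\omega\le\omega'$ and all $\kappa\in[0,\kappa_0]$,
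\begin{equation}\label{eq:trace}
\Tr\Bigl(\omega^{1/2}\bigl[(1+\kappa)\omega^{-p}-\omega'^{\,-p}\bigr]\omega^{1/2}\Bigr)^q
\le\kappa^q\Tr\omega+C(\kappa)\Tr[\omega'-\omega].
\end{equation}
\end{theorem}

The second estimate replaces monotonicity in the first argument, which we have only for $z=\alpha$.

\begin{proposition}[Variation in the first argument]\label{prop:first}
Let $z<\alpha$. Suppose that $0<X_0\le X_1\le D\omega$, $\Tr X_1\le2$ and $\Tr[X_1-X_0]=\delta\le1$. Then
\[
\abs{F(X_1\|\omega)-F(X_0\|\omega)}\le\frac4\gamma\,D^p\,\delta^{\gamma+\min\{r-1,\;p/2\}} .
\]
\end{proposition}

Both are proved in Appendix~\ref{sec:technical}. We first apply Theorem~\ref{thm:trace} to the marginal term.

\begin{proposition}[The marginal term]\label{prop:marginal}
Let $\rho$ be a faithful state, and let $\mu\ge\rho$ with $\Tr\mu=1+\delta$. Put $u:=F(\rho)/D^p\in(0,1]$. Then
\begin{align}
F(\rho)-F(\rho\|\E\mu)&\le c_\gamma D^p\delta^\gamma,\label{eq:marginal-simple}\\
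F(\rho)-F(\rho\|\E\mu)&\le\Bigl[c_\gamma\bigl(1-u^{1/p}\bigr)^p+\zeta(\delta)\Bigr]D^p\delta^\gamma,\label{eq:marginal-sharp}
\end{align}
where $\zeta\ge0$ depends only on $\gamma$ and $\zeta(\delta)\to0$ as $\delta\downarrow0$.
\end{proposition}

\begin{proof}
Let $\omega=\E\rho$, $\omega'=\E\mu$ and $N_\kappa=(1+\kappa)\omega^{-p}-\omega'^{\,-p}$. The operator $N_\kappa$ is positive and acts trivially on $\A$. Lemma~\ref{lem:filter} and Theorem~\ref{thm:trace} give
\begin{equation}\label{eq:filtered}
\norm{\rho^{r/2}N_\kappa\rho^{r/2}}_z\le D^p\bigl(\kappa^q+C(\kappa)\delta\bigr)^\gamma .
\end{equation}
By the triangle inequality, $(1+\kappa)F(\rho)\le F(\rho\|\omega')+\norm{\rho^{r/2}N_\kappa\rho^{r/2}}_z$. Taking $\kappa=t\delta^\gamma\le\kappa_0$, we obtain
\begin{equation}\label{eq:marginal-t}
\frac{F(\rho)-F(\rho\|\omega')}{D^p\delta^\gamma}\le\bigl(t^q+C(t\delta^\gamma)\bigr)^\gamma-tu .
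\end{equation}
The choice $t=0$ proves \eqref{eq:marginal-simple}.

For \eqref{eq:marginal-sharp}, define
\[
\psi_L(u):=\min_{0\le t\le L}\bigl[(t^q+c_\gamma^q)^\gamma-tu\bigr],\qquad u\in[0,1].
\]
The exponents $q$ and $1/p$ are conjugate. By the equality case of H\"older's inequality, $\psi_L(u)$ decreases to $c_\gamma(1-u^{1/p})^p$ as $L\to\infty$. By Dini's theorem, this convergence is uniform on $[0,1]$. For fixed $L$, the minimum of the right side of \eqref{eq:marginal-t} over $t\in[0,L]$ tends to $\psi_L(u)$ as $\delta\downarrow0$, uniformly in $u$, because $C$ is continuous. Choosing first $L$ large and then $\delta$ small proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\rho,\sigma$ be faithful with $T(\rho,\sigma)=\delta$, and use the splitting \eqref{eq:split}.

For the convexity term, \eqref{eq:subadditive} and Lemma~\ref{lem:range} give
\begin{equation}\label{eq:convexity-term}
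F(\mu)^z\le F(\sigma)^z+F(\Delta_+)^z\le F(\sigma)^z+D^{\alpha-1}\delta .
\end{equation}
Since $F(\sigma)\ge1$ and $z\ge1$, it follows that $F(\mu)-F(\sigma)\le D^{\alpha-1}\delta/z$.

If $z=\alpha$, the state term is non-positive because $\rho\le\mu$. If $z<\alpha$, it is bounded by Proposition~\ref{prop:first} with $X_0=\rho$, $X_1=\mu$ and $\omega=\E\mu$. In both cases, the state and convexity terms sum to at most $R(\delta)$. Using \eqref{eq:H} and $F(\sigma)\ge1$, we get
\begin{equation}\label{eq:one-sided}
H^\downarrow_{\alpha,z}(\A|\B)_\sigma-H^\downarrow_{\alpha,z}(\A|\B)_\rho
\le\frac1p\log\bigl[1+F(\rho)-F(\rho\|\E\mu)+R(\delta)\bigr].
\end{equation}

Insert \eqref{eq:marginal-simple}, and then exchange the roles of $\rho$ and $\sigma$. The resulting bound increases with $\delta$, so it also covers smaller distances. This proves \eqref{eq:explicit}.

Next, $F(\rho)\ge1$ gives $u^{1/p}\ge1/D$. By \eqref{eq:marginal-sharp}, the marginal term is at most $[c_\gamma(D-1)^p+D^p\zeta(\delta)]\delta^\gamma$. Neither $\zeta$ nor $R$ depends on $\B$ or on the states. Hence \eqref{eq:one-sided} yields
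\[
\limsup_{\delta\downarrow0}\delta^{-\gamma}\,\Omega_{\alpha,z}(\delta)\le\frac{c_\gamma}p(D-1)^p .
\]
Proposition~\ref{prop:lower} with $k=D$ gives the matching lower limit, using a conditioning system of dimension $D$.
\end{proof}

\section{Proofs of the sandwiched bounds}\label{sec:sandwiched}

In this section $z=\alpha$, so that $r=1$, $\gamma=1/\alpha$ and $p=1-1/\alpha$. For the upper bounds we again take faithful states at distance exactly $\delta$, and we keep the notation \eqref{eq:mu}.

\begin{proof}[Proof of Theorem~\ref{thm:sandwiched}]
Put $v:=\delta^\alpha(1+\delta)^{1-\alpha}$, so that $v\le\delta\le x$. Following \cite{MD22,BCGM23}, we keep the contribution of $\Delta_-$ to the state term. McCarthy's inequality \cite{McC67} states that $\Tr(X+Y)^\alpha\ge\Tr X^\alpha+\Tr Y^\alpha$ for $X,Y\ge0$. Together with \eqref{eq:convexity-term} and Lemma~\ref{lem:range}, it gives
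\[
F(\rho\|\E\mu)^\alpha\le F(\mu)^\alpha-F(\Delta_-\|\E\mu)^\alpha\le F(\sigma)^\alpha+x-v .
\]
Now add \eqref{eq:marginal-simple}, note that $D^p\delta^\gamma=x^{1/\alpha}$, and divide by $F(\sigma)\ge1$:
\[
\frac{F(\rho)}{F(\sigma)}\le(1+x-v)^{1/\alpha}+c_\gamma x^{1/\alpha}.
\]
With $y=\delta/(1+\delta)$ we have $\dd v/\dd\delta=\alpha y^{\alpha-1}-(\alpha-1)y^\alpha\le1$. The right side is therefore non-decreasing in $\delta$, and the upper bound follows.

For the lower bound, let $\sigma=\pi_{\A}\otimes|0\rangle\!\langle0|$ and $\rho=(1-\delta)\sigma+\delta\Phi$. Here $\Phi$ is maximally entangled, or maximally correlated if $\A$ is classical, and its $\B$-marginal is orthogonal to $|0\rangle$. Then $F(\sigma)=1$ and $F(\rho)^\alpha=1+x-\delta$. Since $x\le1+x-v$, we obtain
\begin{align*}
U_{\alpha,D}(\delta)-\Omega_{\alpha,\alpha}(\delta)
&\le\frac1{\alpha-1}\log\frac{1+x-v}{1+x-\delta}+\frac1p\log(1+c_\gamma)\\
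&\le\frac{\delta-v}{\alpha-1}+\frac{c_\gamma}p
\le\delta\log\Bigl(1+\frac1\delta\Bigr)+\frac{c_\gamma}p .
\end{align*}
The first term on the right is at most $\log2$. For the second, note that
\[
1-(1+1/t)^{-p}\le\min\{1,p/t\}\le(p/t)^\gamma .
\]
Hence $c_\gamma\le p^\gamma$, and
\begin{equation}\label{eq:c-bound}
c_\gamma/p\le p^{-p}\le e^{1/e}.
\end{equation}
Finally, $\log2+e^{1/e}<2.14$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pgm}]
Take $\alpha=2$ and classical $\A$, so that $F(\rho)^2=D\,P_{\rm pg}(\rho)$. Put $u=F(\rho)/\sqrt D$ and $u'=F(\rho\|\E\mu)/\sqrt D$. Monotonicity and \eqref{eq:convexity-term} give $u'^2\le P_{\rm pg}(\sigma)+\delta$. By \eqref{eq:marginal-sharp},
\[
u^2-u'^2\le2u(u-u')\le\bigl[2c_{1/2}\,u\sqrt{1-u^2}+2\zeta(\delta)\bigr]\sqrt\delta .
\]
Since $2u\sqrt{1-u^2}\le1$, we conclude that
\[
P_{\rm pg}(\rho)-P_{\rm pg}(\sigma)\le\bigl(c_{1/2}+2\zeta(\delta)\bigr)\sqrt\delta+\delta .
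\]
This bound involves neither $d_{\A}$ nor $d_{\B}$.

For the converse, use Proposition~\ref{prop:lower} with $d_{\A}=k=2$. The logarithms of the two success probabilities differ by at least $(2c_{1/2}-o(1))\sqrt\delta$, and both probabilities tend to $\frac12$.

It remains to evaluate the constant. With $g=\sqrt{1+1/t}$,
\[
\Bigl(\sqrt t-\frac t{\sqrt{1+t}}\Bigr)^2=\frac{g-1}{g^2(g+1)} .
\]
The only critical point with $g>1$ satisfies $g^2=g+1$. Thus $g=\varphi$ and $c_{1/2}^2=\varphi^{-5}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mutual}]
Here $D=d_{\A}^2$. Write $\sand I_\alpha(\B;\A)_\rho=\frac1p\log J(\rho)$, where $J(\rho)=\inf_\tau F(\rho\|\tau\otimes\rho_{\B})\ge1$. Put $s=1/(1+p)=\alpha/(2\alpha-1)$. We use the elementary identity
\begin{equation}\label{eq:two-point}
\min_{0<\varepsilon<1}\bigl[a(1-\varepsilon)^{-p}+b\,\varepsilon^{-p}\bigr]=(a^s+b^s)^{1/s}\qquad(a,b>0).
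\end{equation}

Fix a faithful state $\tau$ and let $\tau_\varepsilon=(1-\varepsilon)\tau+\varepsilon\pi_{\A}$. Since $\tau_\varepsilon\ge\varepsilon\pi_{\A}$,
\[
(\tau_\varepsilon\otimes\rho_{\B})^{-p}\le(\tau_\varepsilon\otimes\mu_{\B})^{-p}+\varepsilon^{-p}\bigl[(\E\rho)^{-p}-(\E\mu)^{-p}\bigr].
\]
Apply \eqref{eq:filtered} with $\kappa=0$, and then use $\rho\le\sigma+\Delta_+$:
\begin{align*}
F(\rho\|\tau_\varepsilon\otimes\rho_{\B})
&\le F(\sigma\|\tau_\varepsilon\otimes\mu_{\B})+F(\Delta_+\|\tau_\varepsilon\otimes\mu_{\B})+\varepsilon^{-p}c_\gamma D^p\delta^\gamma\\
&\le(1-\varepsilon)^{-p}F(\sigma\|\tau\otimes\sigma_{\B})+\varepsilon^{-p}(1+c_\gamma)D^p\delta^\gamma .
\end{align*}
The second line uses $\tau_\varepsilon\otimes\mu_{\B}\ge(1-\varepsilon)\tau\otimes\sigma_{\B}$, and Lemma~\ref{lem:range} with $\Delta_+\le(D/\varepsilon)\,\tau_\varepsilon\otimes\mu_{\B}$. By Lemma~\ref{lem:continuity}, the resulting inequality extends to all states. Minimizing over $\tau$ and $\varepsilon$ gives
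\[
J(\rho)^s\le J(\sigma)^s+\bigl((1+c_\gamma)D^p\delta^\gamma\bigr)^s .
\]
Since $J(\sigma)\ge1$, this proves \eqref{eq:mutual}.

For optimality, let $\lambda=(1-\delta,\delta)$ and let $\rho$ be the pure state $\sqrt{\lambda_0}\,|00\rangle+\sqrt{\lambda_1}\,|11\rangle$. Let $\sigma=(1-\delta)\rho+\delta|01\rangle\!\langle01|$, with $\A$ the first factor. For every positive vector $w$,
\[
F(\rho\|\tau\otimes\diag w)=\sum_j\lambda_jw_j^{-p}\langle j|\tau^{-p}|j\rangle
\ge\sum_j\lambda_jw_j^{-p}\langle j|\tau|j\rangle^{-p},
\]
with equality for diagonal $\tau$. Taking $w=\lambda$ and using \eqref{eq:two-point}, we find $J(\rho)^s=1+\delta^{\gamma s}+O(\delta)$.

To bound $J(\sigma)$, split $\sigma_{\B}=\diag w+\frac\delta2|1\rangle\!\langle1|$, so that $w=((1-\delta)^2,\ \delta(\frac32-\delta))$. Let $\tau$ be the diagonal minimizer for this $w$. It satisfies $\langle0|\tau|0\rangle\to1$ as $\delta\downarrow0$. By \eqref{eq:subadditive},
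\[
J(\sigma)^\alpha\le F\bigl((1-\delta)\rho\,\|\,\tau\otimes\diag w\bigr)^\alpha+O(\delta).
\]
Hence $J(\sigma)^s\le1+(2/3)^{ps}\delta^{\gamma s}+O(\delta)$. Since $\gamma s=1/(2\alpha-1)<1$, the two mutual informations differ by at least a positive multiple of $\delta^{1/(2\alpha-1)}$ for small $\delta$.
\end{proof}

\section{Classical conditioning: Lipschitz continuity}\label{sec:classical}

The exponents found above cannot occur when the side information is classical, even if $\A$ is quantum.

\begin{proposition}[Classical side information]\label{prop:classical}
Let $\alpha>1$. Suppose that $\rho$ and $\sigma$ are block diagonal in a common basis of $\B$, and that $T(\rho,\sigma)\le\delta$. Then, for every $z$,
\begin{align}
\abs{H^\downarrow_{\alpha,z}(\A|\B)_\rho-H^\downarrow_{\alpha,z}(\A|\B)_\sigma}
&\le\frac1{\alpha-1}\log\bigl[1+\alpha\,d_{\A}^{\alpha-1}\delta\bigr],\label{eq:classical-H}\\
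\abs{\sand I_\alpha(\B;\A)_\rho-\sand I_\alpha(\B;\A)_\sigma}
&\le\frac\alpha{\alpha-1}\log\Bigl[1+\bigl(\alpha\,d_{\A}^{\alpha-1}\delta\bigr)^{1/\alpha}\Bigr].\label{eq:classical-I}
\end{align}
The exponents $1$ and $1/\alpha$ are optimal.
\end{proposition}

\begin{proof}
Such a state commutes with its $\B$-marginal. Its conditional entropy is therefore independent of $z$, and we take $z=\alpha$. As before, assume that the states are faithful and at distance exactly $\delta$.

Write $\rho=\sum_b\rho^b\otimes|b\rangle\!\langle b|$ and $w_b=\Tr\rho^b$. The diagonal entries of $\mu_{\B}$ are $w_b+\nu_b$, where $\nu_b\ge0$ and $\sum_b\nu_b=\delta$. Fix a faithful state $\tau$ and put $M=\lambda_{\min}(\tau)^{1-\alpha}$. Lemma~\ref{lem:range} gives $F(X\|\tau)^\alpha\le M(\Tr X)^\alpha$ for every $X\ge0$ on $\A$. Thus
\[
F(\rho\|\tau\otimes\rho_{\B})^\alpha-F(\rho\|\tau\otimes\mu_{\B})^\alpha
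=\sum_b\bigl[w_b^{1-\alpha}-(w_b+\nu_b)^{1-\alpha}\bigr]F(\rho^b\|\tau)^\alpha
\le(\alpha-1)M\delta .
\]
By monotonicity and \eqref{eq:subadditive}, $F(\rho\|\tau\otimes\mu_{\B})^\alpha\le F(\sigma\|\tau\otimes\sigma_{\B})^\alpha+M\delta$. Adding the two bounds gives
\begin{equation}\label{eq:classical-key}
F(\rho\|\tau\otimes\rho_{\B})^\alpha\le F(\sigma\|\tau\otimes\sigma_{\B})^\alpha+\alpha M\delta .
\end{equation}

The choice $\tau=\pi_{\A}$ proves \eqref{eq:classical-H}. Applying \eqref{eq:classical-key} to $\tau_\varepsilon$ and minimizing over $\tau$ gives
\[
J(\rho)^\alpha\le(1-\varepsilon)^{1-\alpha}J(\sigma)^\alpha+\varepsilon^{1-\alpha}\alpha\,d_{\A}^{\alpha-1}\delta .
\]
The minimum over $\varepsilon$ is $[J(\sigma)+(\alpha d_{\A}^{\alpha-1}\delta)^{1/\alpha}]^\alpha$, which proves \eqref{eq:classical-I}.

A non-constant function on a convex set has no H\"older exponent above $1$. For the mutual information, two perfectly correlated bits with distribution $(1-\delta,\delta)$ have $J=(1-\delta)^{1/\alpha}+\delta^{1/\alpha}$. Comparing with $\delta=0$ shows that $1/\alpha$ is optimal.
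\end{proof}

\section{Discussion and outlook}\label{sec:discussion}

\subsection{Sensitivity of the security exponent}

For classical $\A$ and extraction rate $K$, privacy amplification by universal hashing achieves the exponent
\[
E(K)_\rho:=\sup_{0<s\le1}s\bigl[\sand H^\downarrow_{1+s}(\A|\B)_\rho-K\bigr]
\]
for the leakage measured in relative entropy \cite{Hay15,LYH23}. For $1<\alpha\le2$, Theorem~\ref{thm:sandwiched} gives $(\alpha-1)\Omega_{\alpha,\alpha}(\delta)\le x+\alpha x^{1/\alpha}$. Hence
\[
\abs{E(K)_\rho-E(K)_\sigma}\le2\sqrt{d_{\A}\delta}+d_{\A}\delta .
\]
Against a classical adversary, \eqref{eq:classical-H} gives the linear bound $2d_{\A}\delta$.

Against a quantum adversary, the square root is necessary at every rate $K<\log d_{\A}$. To see this, take the pair \eqref{eq:model-pair} for $\alpha=z=2$. By \eqref{eq:model-H},
\[
E(K)_{\rho_\eta}=\sup_{0<s\le1}\bigl[s(\log d_{\A}-K)-\phi(s)\bigr],
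\qquad
\phi(s):=(1+s)\log\sum_j\lambda_j^{1/(1+s)} .
\]
The function $\phi$ is convex and non-negative, so its slope on $[0,1]$ is at most $\phi(2)$. This tends to zero with $\delta$. For small $\delta$ the supremum is therefore attained at $s=1$, and Proposition~\ref{prop:lower} with $k=d_{\A}$ yields
\[
E(K)_{\sigma_\delta}-E(K)_{\rho_\eta}\ge\bigl(2\varphi^{-5/2}-o(1)\bigr)\sqrt{(d_{\A}-1)\delta}.
\]

\subsection{The limit of order one}

As $p\downarrow0$, the ratio $[t^\gamma-t(1+t)^{-p}]/p$ tends to $t\log(1+1/t)$, whose supremum is $1$. With \eqref{eq:c-bound}, this shows that $c_\gamma/p\to1$. Consequently,
\[
\lim_{\alpha\downarrow1}U_{\alpha,D}(\delta)=\delta\log D+\delta\log\frac{1+\delta}\delta+\delta .
\]
This exceeds Winter's bound \cite{Win16} by $\delta-\log(1+\delta)\le\delta^2/2$. Theorem~\ref{thm:sandwiched} thus stays finite and useful for orders close to one, as needed in entropy accumulation. It does not recover the exact bound of \cite{BCK26}.

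\subsection{The boundary of the parameter range}

The condition $z>\alpha-1$ cannot be relaxed to equality. For $z=\alpha-1\ge1$ we have $p=1$, and the computation \eqref{eq:model-F} with $k=D$ gives $F(\rho_\eta)=D$ for every $\eta>0$. As $\eta\downarrow0$, the state $\rho_\eta$ tends to $\pi_{\A}\otimes|0\rangle\!\langle0|$, where $F=1$. The entropy therefore jumps by $\log D$. This case includes the Petz entropy of order two.

\subsection{Open questions}

The exact value of $\Omega_{\alpha,z}(\delta)$ at a fixed distance remains open. Our two lower bounds use different mechanisms: noise on the small eigenvalues of the marginal, and the addition of a maximally entangled block. An exact formula would have to account for both. We have also not treated $z<1$, or found the best constant in Theorem~\ref{thm:mutual}. For fixed $2\le d_{\B}<D$, Proposition~\ref{prop:lower} shows that the exponent is still $\gamma$, but the best constant is not determined here.

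\appendix

\section{Technical lemmas}\label{sec:technical}

In the first two subsections we fix $\omega>0$. For $X,Y\ge0$ and $s\ge1$, write
\[
[X]_s:=\Tr\bigl(\omega^{\frac1{2s}}X\omega^{\frac1{2s}}\bigr)^s,
\qquad
\langle X,Y\rangle:=\Tr\bigl[\omega^{1/2}X\omega^{1/2}Y\bigr].
\]
Scalars stand for multiples of the identity.

\subsection{Two moments of a matrix pencil}

Hein\"avaara \cite{Hei25} associated a \emph{tracial joint spectral measure} with any two Hermitian matrices $A,B$. We need his theorem only for power functions, where it reads as follows. For $q>0$ there is a positive measure $\mathfrak m$ on $\mathbb R^2$ such that
\begin{equation}\label{eq:Heinavaara}
\Tr(sA+tB)_+^q=\int(sa+tb)_+^q\,\dd\mathfrak m(a,b)\qquad\text{for all }s,t\in\mathbb R .
\end{equation}

\begin{lemma}[Commutative model]\label{lem:model}
Let $1<q\le2$ and $0\le Y\le\I$. There is a finite positive measure $m$ on $[0,1]$ such that
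\[
[s+tY]_q=\int(s+ty)^q\,\dd m(y)\qquad(s,t\ge0).
\]
Its moments satisfy
\[
\int\dd m=\Tr\omega,\qquad
\int y\,\dd m=\Tr[\omega Y],\qquad
\int y^2\,\dd m\le\langle Y,Y\rangle .
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:Heinavaara} to $A=\omega^{1/q}$ and $B=A^{1/2}YA^{1/2}$. Since $0\le B\le A$, the choices $(s,t)=(0,-1)$ and $(-1,1)$ show that $\mathfrak m$ is concentrated on $\{0\le b\le a\}$. Let $m$ be the image of $a^q\,\dd\mathfrak m$, restricted to $a>0$, under the map $y=b/a$. This gives the representation.

The moments follow by setting $s=1$ and differentiating at $t=0$. The value and the first derivative give the first two. In an eigenbasis of $A$, with eigenvalues $a_i$, the second derivative gives
\[
(q-1)\int y^2\,\dd m=\sum_{i,j}\abs{B_{ij}}^2\,\frac{a_i^{q-1}-a_j^{q-1}}{a_i-a_j},
\]
where the quotient is read as a derivative when $a_i=a_j$. Because $\sinh((q-1)x)\le(q-1)\sinh x$ for $x\ge0$, the quotient is at most $(q-1)(a_ia_j)^{q/2-1}$. Since $\abs{B_{ij}}^2=a_ia_j\abs{Y_{ij}}^2$, the sum is at most $(q-1)\langle Y,Y\rangle$.
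\end{proof}

\subsection{The trace inequality for negative powers}

\begin{proof}[Proof of Theorem~\ref{thm:trace}]
Let $\beta:=1/p$ be the exponent conjugate to $q$.

\smallskip\noindent\emph{The scalar problem.}
Define
\begin{equation}\label{eq:C}
C(\kappa):=\sup_{0<y<1}\frac{(\kappa+y)^q-\kappa^q}{(1-y)^{-\beta}-1}.
\end{equation}
The quotient is the product of $q\int_0^1(\kappa+sy)^{q-1}\dd s$ and $y/((1-y)^{-\beta}-1)$. It therefore extends continuously to $(\kappa,y)\in[0,1]^2$, with the value $pq\kappa^{q-1}$ at $y=0$ and the value $0$ at $y=1$. In particular, $C$ is continuous. The substitution $y=1-(t/(1+t))^p$ shows that $C(0)=c_\gamma^q>0$.

We can thus choose $\kappa_0>0$ so that, for all $\kappa\le\kappa_0$, we have $C(\kappa)\ge\kappa^q$ and the supremum in \eqref{eq:C} is attained at some $y_0\in(0,1)$. Fix such a $\kappa$ and write $C=C(\kappa)$.

\smallskip\noindent\emph{Reformulation.}
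Put
\[
G:=\omega^{-p/2}\omega'^{\,p}\omega^{-p/2},\qquad Y:=\I-G^{-1}.
\]
Operator monotonicity gives $G\ge\I$, so $0\le Y<\I$. We have $[G]_\beta=\Tr\omega'$, and the left side of \eqref{eq:trace} equals $[\kappa+Y]_q$. The claim is therefore
\begin{equation}\label{eq:goal}
[\kappa+Y]_q+(C-\kappa^q)\Tr\omega\le C\,[G]_\beta .
\end{equation}
By \eqref{eq:C} and the functional calculus,
\begin{equation}\label{eq:pointwise}
(\kappa+Y)^q+(C-\kappa^q)\le C\,G^\beta .
\end{equation}
If $\omega$ commutes with $G$, then \eqref{eq:goal} follows by taking the trace against $\omega$. In general we distinguish two cases.

\smallskip\noindent\emph{Case $q\ge2$.}
The Araki--Lieb--Thirring inequality \cite{Ara90} states that
\[
\Tr(BAB)^{ts}\le\Tr(B^tA^tB^t)^s\qquad(A,B\ge0,\ t\ge1,\ s>0).
\]
Let $Z:=G^{1/2}\omega^pG^{1/2}$, so that $\Tr Z^\beta=[G]_\beta$. Let $H\ge0$ commute with $G$, and put $B:=H^{q/(2\beta)}G^{-1/2}\ge0$. We apply the inequality first with $(t,s)=(q/\beta,\beta)$, which is allowed because $q\ge\beta$, and then with $(t,s)=(\beta,1)$:
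\[
[H]_q\le\bigl[H^{q/\beta}\bigr]_\beta=\Tr(BZB)^\beta\le\Tr\bigl[H^qG^{-\beta}Z^\beta\bigr].
\]
Use this for $H=\kappa+Y$ and for $H=\I$. Since $C\ge\kappa^q$, the left side of \eqref{eq:goal} is at most
\[
\Tr\Bigl[\bigl((\kappa+Y)^q+C-\kappa^q\bigr)G^{-\beta}Z^\beta\Bigr].
\]
By \eqref{eq:pointwise}, this is at most $C\Tr Z^\beta$, as required.

\smallskip\noindent\emph{Case $1<q<2$.}
Define $h>0$ by $1+hy_0=(1-y_0)^{1-\beta}$. Apply Young's trace inequality, with exponents $\beta$ and $q$, to $\omega^{p/2}G\omega^{p/2}$ and $\omega^{\gamma/2}(1+hY)\omega^{\gamma/2}$. This gives
\[
[G]_\beta\ge\beta\langle G,1+hY\rangle-(\beta-1)[1+hY]_q .
\]
Let $m$ be the measure of Lemma~\ref{lem:model}, and define
\[
f(y):=(\kappa+y)^q-\kappa^q+C(\beta-1)\bigl[(1+hy)^q-1\bigr],
\qquad
g(y):=C\beta\,\frac{(1+h)y}{1-y}.
\]
The same measure $m$ represents both $[\kappa+Y]_q$ and $[1+hY]_q$. Hence \eqref{eq:goal} follows once we show that
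\begin{equation}\label{eq:goal2}
\int f\,\dd m\le C\beta\bigl(\langle G,1+hY\rangle-\Tr\omega\bigr).
\end{equation}

We first separate $f$ and $g$ by a quadratic. Direct expansion gives
\[
g(y)-f(y)=\Bigl[C\bigl((1-y)^{-\beta}-1\bigr)-(\kappa+y)^q+\kappa^q\Bigr]
-C\Bigl[(1-y)^{-\beta}-\beta\,\frac{1+hy}{1-y}+(\beta-1)(1+hy)^q\Bigr].
\]
The first bracket is non-negative by \eqref{eq:C}, and the second by Young's inequality. Both vanish at the interior point $y_0$, so their derivatives vanish there too. Thus $f(y)/y$ and $g(y)/y$ have a common tangent line $a_1+a_2y$ at $y_0$.

Since $q<2$, the derivative $f'$ is concave, and so is $f(y)/y=\int_0^1f'(sy)\,\dd s$. The function $g(y)/y$ is convex and increasing. It follows that
\begin{equation}\label{eq:quadratic}
f(y)\le a_1y+a_2y^2\le g(y)\quad(0\le y<1),
\qquad a_2>0,\qquad a_1\le C\beta(1+h).
\end{equation}
The first inequality extends to $y=1$ by continuity. Lemma~\ref{lem:model} now gives
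\begin{equation}\label{eq:upper-quadratic}
\int f\,\dd m\le a_1\Tr[\omega Y]+a_2\langle Y,Y\rangle .
\end{equation}

To compare this with the right side of \eqref{eq:goal2}, take the spectral decomposition $Y=\sum_iy_iP_i$. Put $w_{ij}:=\langle P_i,P_j\rangle$ and $s_{ij}:=\sqrt{y_iy_j}$. The weights $w_{ij}$ are non-negative and symmetric. By the arithmetic--geometric mean inequality, for all integers $k,l\ge0$,
\begin{equation}\label{eq:amgm}
\langle Y^k,Y^l\rangle=\sum_{i,j}w_{ij}\,\frac{y_i^ky_j^l+y_i^ly_j^k}2\ge\sum_{i,j}w_{ij}\,s_{ij}^{k+l},
\end{equation}
with equality if $k=l$. Expanding $G=\sum_{n\ge0}Y^n$, we obtain
\begin{align*}
&C\beta\bigl(\langle G,1+hY\rangle-\Tr\omega\bigr)-a_1\Tr[\omega Y]-a_2\langle Y,Y\rangle\\
&\qquad=\bigl(C\beta(1+h)-a_1\bigr)\langle Y,\I\rangle
+C\beta\sum_{n\ge1}\Bigl(\langle Y^{n+1},\I\rangle+h\langle Y^n,Y\rangle\Bigr)-a_2\langle Y,Y\rangle\\
&\qquad\ge\sum_{i,j}w_{ij}\bigl[g(s_{ij})-a_1s_{ij}-a_2s_{ij}^2\bigr]\ \ge\ 0 .
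\end{align*}
The first inequality is \eqref{eq:amgm}. It applies because the only negative coefficient multiplies $\langle Y,Y\rangle$, for which \eqref{eq:amgm} is an equality. The second inequality is \eqref{eq:quadratic}. Together with \eqref{eq:upper-quadratic}, this proves \eqref{eq:goal2}.
\end{proof}

\subsection{Variation in the first argument}

\begin{proof}[Proof of Proposition~\ref{prop:first}]
Put $\theta:=r-1$. Since $1\le z<\alpha$, we have $0<\theta\le p$, and $1+\theta-p=1/z$. Let $\Delta=X_1-X_0$ and $X=X_0+s\Delta$ with $0<s\le1$. Write $\mathrm D_{a,X}$ for the Fr\'echet derivative of the $a$-th power at $X$.

From $X\le D\omega$ we get $\norm{\omega^{-p/2}X^{p/2}}_\infty^2\le D^p$. The second expression in \eqref{eq:F} and the triangle inequality then give
\begin{equation}\label{eq:path}
\abs{F(X_1\|\omega)-F(X_0\|\omega)}\le D^p\int_0^1\norm{X^{-p/2}\,\mathrm D_{r,X}(\Delta)\,X^{-p/2}}_z\,\dd s .
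\end{equation}

The divided differences of the power function satisfy
\[
\frac{a^{1+\theta}-b^{1+\theta}}{a-b}=a^\theta+b^\theta-(ab)^\theta\,\frac{a^{1-\theta}-b^{1-\theta}}{a-b}.
\]
Hence the operator inside the norm in \eqref{eq:path} equals
\begin{equation}\label{eq:three-terms}
X^{\theta-p/2}\Delta X^{-p/2}+X^{-p/2}\Delta X^{\theta-p/2}
-(1-\theta)\,\Psi\bigl(X^{(\theta-p)/2}\Delta X^{(\theta-p)/2}\bigr),
\end{equation}
where
\[
\Psi(H):=\frac1{1-\theta}\,X^{\theta/2}\,\mathrm D_{1-\theta,X}(H)\,X^{\theta/2}.
\]
The map $\Psi$ is positive, because $t^{1-\theta}$ is operator monotone. It is also unital and trace preserving, so it contracts Schatten norms of Hermitian operators.

Next, for $\abs u<\frac12$ we claim that
\begin{equation}\label{eq:half}
\norm{X^u\Delta^{1/2}}_{2/(1+2u)}\le
\begin{cases}
s^u\,\delta^{1/2+u},&u\le0,\\
\sqrt2\,\delta^{1/2},&u\ge0.
\end{cases}
\end{equation}
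For $u\le0$, operator monotonicity and $s\Delta\le X$ give $\norm{X^u\Delta^{-u}}_\infty\le s^u$. The remaining factor $\Delta^{1/2+u}$ has norm $\delta^{1/2+u}$. For $u\ge0$, use H\"older's inequality and $\Tr X\le2$.

Now split $\Delta=\Delta^{1/2}\Delta^{1/2}$ in each term of \eqref{eq:three-terms}. Apply H\"older's inequality and \eqref{eq:half}, noting that the reciprocal exponents add up to $1+\theta-p=1/z$. Each of the first two terms has norm at most $\sqrt2\,s^{-p}\delta^{\gamma+\min\{\theta,\,p/2\}}$, and the third has norm at most $s^{-p}\delta^{\gamma+\theta}$. Since $2\sqrt2+1<4$ and $\int_0^1s^{-p}\,\dd s=1/\gamma$, the claim follows from \eqref{eq:path}.
\end{proof}

\begin{thebibliography}{BCGM23}

\bibitem[AD15]{AD15} K.~M.~R. Audenaert and N.~Datta, \emph{$\alpha$-$z$-R\'enyi relative entropies}, J. Math. Phys. \textbf{56} (2015), 022202.

\bibitem[AF04]{AF04} R.~Alicki and M.~Fannes, \emph{Continuity of quantum conditional information}, J. Phys. A \textbf{37} (2004), L55--L57.

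\bibitem[Ara90]{Ara90} H.~Araki, \emph{On an inequality of Lieb and Thirring}, Lett. Math. Phys. \textbf{19} (1990), 167--170.

\bibitem[AS20]{AS20} M.~A. Alhejji and G.~Smith, \emph{A tight uniform continuity bound for equivocation}, IEEE International Symposium on Information Theory, 2020, 2270--2274.

\bibitem[Aud07]{Aud07} K.~M.~R. Audenaert, \emph{A sharp continuity estimate for the von Neumann entropy}, J. Phys. A \textbf{40} (2007), 8127--8136.

\bibitem[BCGM23]{BCGM23} A.~Bluhm, \'A.~Capel, P.~Gondolf, and T.~M\"obus, \emph{Unified framework for continuity of sandwiched R\'enyi divergences}, arXiv:2308.12425.

\bibitem[BCK+26]{BCK26} M.~Berta, P.~Costa Rico, G.~Kossmann, L.~Lami, and J.~A. Zeiss, \emph{Sharp continuity of quantum conditional entropy}, arXiv:2607.24687.

\bibitem[BG23]{BG23} S.~Beigi and M.~M. Goodarzi, \emph{Operator-valued Schatten spaces and quantum entropies}, Lett. Math. Phys. \textbf{113} (2023).

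\bibitem[Bha97]{Bha97} R.~Bhatia, \emph{Matrix Analysis}, Springer, 1997.

\bibitem[CC26]{CC26} \'A.~Capel and P.~Costa Rico, \emph{Geodesic quantum $f$-divergences}, arXiv:2608.15833.

\bibitem[CL26]{CL26} H.-C. Cheng and P.-C. Liu, \emph{Sharp continuity of Petz and sandwiched R\'enyi conditional entropies}, arXiv:2608.04947.

\bibitem[DFR20]{DFR20} F.~Dupuis, O.~Fawzi, and R.~Renner, \emph{Entropy accumulation}, Comm. Math. Phys. \textbf{379} (2020), 867--913.

\bibitem[Fan73]{Fan73} M.~Fannes, \emph{A continuity property of the entropy density for spin lattice systems}, Comm. Math. Phys. \textbf{31} (1973), 291--294.

\bibitem[GW15]{GW15} M.~K. Gupta and M.~M. Wilde, \emph{Multiplicativity of completely bounded $p$-norms implies a strong converse for entanglement-assisted capacity}, Comm. Math. Phys. \textbf{334} (2015), 867--887.

\bibitem[Hay15]{Hay15} M.~Hayashi, \emph{Precise evaluation of leaked information with secure randomness extraction in the presence of quantum attacker}, Comm. Math. Phys. \textbf{333} (2015), 335--350.

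\bibitem[Hei25]{Hei25} O.~Hein\"avaara, \emph{Tracial joint spectral measures}, Invent. Math. \textbf{239} (2025); arXiv:2310.03227.

\bibitem[HT16]{HT16} M.~Hayashi and M.~Tomamichel, \emph{Correlation detection and an operational interpretation of the R\'enyi mutual information}, J. Math. Phys. \textbf{57} (2016), 102201.

\bibitem[HW94]{HW94} P.~Hausladen and W.~K. Wootters, \emph{A `pretty good' measurement for distinguishing quantum states}, J. Mod. Opt. \textbf{41} (1994), 2385--2390.

\bibitem[JD22]{JD22} M.~G. Jabbour and N.~Datta, \emph{A tight uniform continuity bound for the Arimoto--R\'enyi conditional entropy and its extension to classical-quantum states}, IEEE Trans. Inf. Theory \textbf{68} (2022); arXiv:2007.05049.

\bibitem[LYH23]{LYH23} K.~Li, Y.~Yao, and M.~Hayashi, \emph{Tight exponential analysis for smoothing the max-relative entropy and for quantum privacy amplification}, IEEE Trans. Inf. Theory \textbf{69} (2023), 1680--1694.

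\bibitem[McC67]{McC67} C.~A. McCarthy, \emph{$c_p$}, Israel J. Math. \textbf{5} (1967), 249--271.

\bibitem[MD22]{MD22} A.~Marwah and F.~Dupuis, \emph{Uniform continuity bound for sandwiched R\'enyi conditional entropy}, J. Math. Phys. \textbf{63} (2022), 052201.

\bibitem[MDS+13]{MDS13} M.~M\"uller-Lennert, F.~Dupuis, O.~Szehr, S.~Fehr, and M.~Tomamichel, \emph{On quantum R\'enyi entropies: a new generalization and some properties}, J. Math. Phys. \textbf{54} (2013), 122203.

\bibitem[Pet86]{Pet86} D.~Petz, \emph{Quasi-entropies for finite quantum systems}, Rep. Math. Phys. \textbf{23} (1986), 57--65.

\bibitem[TBH14]{TBH14} M.~Tomamichel, M.~Berta, and M.~Hayashi, \emph{Relating different quantum generalizations of the conditional R\'enyi entropy}, J. Math. Phys. \textbf{55} (2014), 082206.

\bibitem[TCR09]{TCR09} M.~Tomamichel, R.~Colbeck, and R.~Renner, \emph{A fully quantum asymptotic equipartition property}, IEEE Trans. Inf. Theory \textbf{55} (2009), 5840--5847.

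\bibitem[TH00]{TH00} B.~M. Terhal and P.~Horodecki, \emph{Schmidt number for density matrices}, Phys. Rev. A \textbf{61} (2000), 040301(R).

\bibitem[TT26]{TT26} M.~S. Tan and E.~Y.-Z. Tan, \emph{Fully quantum fidelity-based entropic continuity bounds}, arXiv:2610.25299.

\bibitem[Ver25]{Ver25} A.~Vershynina, \emph{Continuity inequalities for sandwiched R\'enyi and Tsallis conditional entropies with application to the channel entropy continuity}, arXiv:2512.01745.

\bibitem[Win16]{Win16} A.~Winter, \emph{Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints}, Comm. Math. Phys. \textbf{347} (2016), 291--313.

\bibitem[WWY14]{WWY14} M.~M. Wilde, A.~Winter, and D.~Yang, \emph{Strong converse for the classical capacity of entanglement-breaking and Hadamard channels via a sandwiched R\'enyi relative entropy}, Comm. Math. Phys. \textbf{331} (2014), 593--622.

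\bibitem[Zha20]{Zha20} H.~Zhang, \emph{From Wigner--Yanase--Dyson conjecture to Carlen--Frank--Lieb conjecture}, Adv. Math. \textbf{365} (2020), 107053.

\end{thebibliography}

\end{document}
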